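\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Lazy}{\textnormal{\textsc{LazySP}}\xspace}
\newcommand{\Yes}{\textnormal{\textsc{Yes}}\xspace}
\newcommand{\No}{\textnormal{\textsc{No}}\xspace}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\calE}{\mathcal{E}}

\begin{document}

\title{The Virtue of Laziness, Proved by Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\emph{Lazy Shortest Path (LazySP)} algorithms search a roadmap while evaluating only edges of the current candidate path. Haghtalab et al.\ showed that if the edges of an $n$-vertex roadmap are collision-free independently with probability $p$, and the edge selector is \emph{connective}, then LazySP evaluates $O((n+\ln(1/\delta))/p)$ edges with probability at least $1-\delta$. We prove their theorem by one short induction, which uses neither a coupling nor a concentration inequality and gives slightly better constants. Separately, we show that connectivity cannot be dropped: for $p\le 1/n^2$, there are multigraphs and selectors for which LazySP evaluates $\Omega(n^2/p)$ edges with probability at least $1/2$.
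\end{abstract}

\section{Introduction}

A sampling-based motion planner represents the possible movements of a robot by a graph, called a \emph{roadmap}, and looks for a short collision-free path in it~\cite{L06}. Finding out whether an edge is collision-free is expensive, so it pays to postpone these evaluations for as long as possible~\cite{BK00}. The \emph{LazySP} algorithms of Dellin and Srinivasa~\cite{DS16} compute a shortest path among those not yet ruled out, evaluate (or \emph{query}) one of its edges, and start over. The edge is chosen by a rule called the \emph{edge selector}.

Haghtalab, Mackenzie, Procaccia, Salzman, and Srinivasa~\cite{HMPSS18} analyzed these algorithms on roadmaps with $n$ vertices whose edges are collision-free independently with probability $p$. Their main result~\cite[Theorem~3]{HMPSS18} concerns \emph{connective} selectors, which never query an edge whose endpoints are already connected by verified edges. It states that $O((n+\ln(1/\delta))/p)$ queries suffice with probability at least $1-\delta$. Later work bounds expected planning time in terms of the number of infeasible paths~\cite{MCSS19}, but we know of no other proof of this theorem.

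The original proof starts from the observation that each successful query merges two components of the graph of verified edges. It then builds a second probability space in which the answers are drawn in advance, checks that this space yields the right distribution of roadmaps, conditions on the number of successes, and applies the Chernoff bound. This leads us to ask:
\begin{quote}
\emph{Can the bound be read off from the effect of a single query?}
\end{quote}

We show in Section~\ref{sec:upper} that it can. If the verified edges form $c$ components, then one query multiplies $2^c$ by at most $1-p/2$ in expectation. An induction turns this into the bound $2^n(1-p/2)^m$ on the probability of making at least $m$ queries, and the theorem follows. The same lines cover edges with different probabilities, all at least $p$.

Counting components is the idea of Haghtalab et al.; a similar count appears in the sampling lemma of Karger, Klein, and Tarjan~\cite{KKT95}. Tracking a quantity that shrinks by a fixed factor in expectation is also a known technique. It underlies the exponential-moment proof of the Chernoff bound (see Mulzer~\cite{M18}) and the multiplicative drift tail bound of Doerr and Goldberg~\cite{DG13}. Closest to our argument is Har-Peled's proof of a weak Chernoff bound for fair coins~\cite{H25}, in which a pile of $2^M$ balls is repeatedly halved at random. Our contribution is to apply such a potential to the algorithm itself, which makes the remaining steps of the original proof unnecessary. We do not invoke any of these results.

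Connectivity is the only property of the selector that the induction uses. Haghtalab et al.\ conjectured that it is not needed, provided that ties are broken toward paths with more verified edges. In Section~\ref{sec:lower}, which plays no part in the main proof, we refute this conjecture as a bound uniform in $n$ and $p$. The counterexample uses parallel edges and requires $p\le 1/n^2$.

\section{The Model}
\label{sec:model}

We work in the model of Haghtalab et al.~\cite{HMPSS18}. Let $G=(V,E)$ be a finite undirected graph with $n$ vertices, among them a source $s$ and a target $t$. Parallel edges are allowed, and the length of a path is its number of edges. The collision-free edges form a hidden random subgraph $G'=(V,E')$, which contains each $e\in E$ independently with probability $p_e$. A query to $e$ is answered \Yes if $e\in E'$, and \No otherwise.

The algorithm $\Lazy_f$ maintains the set $Q_y$ of \emph{verified} edges, which were answered \Yes, and the set $Q_n$ of \emph{invalidated} edges, which were answered \No. Both are initially empty. It repeats the following steps.
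\begin{enumerate}
\item If $(V,E\setminus Q_n)$ has no $s$-$t$ path, report this and stop. Otherwise, let the \emph{candidate path} $P$ be a shortest one, chosen by a fixed tie-breaking rule.
\item If $P\subseteq Q_y$, return $P$ and stop.
\item Query the edge $f(P,Q_y,Q_n)$, and add it to $Q_y$ or $Q_n$ according to the answer.
\end{enumerate}
Here the edge selector $f$ is any function that returns an unqueried edge of $P$. We write $\cost(\Lazy_f)$ for the total number of queries.

\begin{definition}
An edge selector $f$ is \emph{connective} if every edge queried by $\Lazy_f$ joins two different connected components of the current graph $(V,Q_y)$.
\end{definition}

This constrains $f$ only at states that the algorithm reaches, so it covers every selector that is connective according to~\cite[Definition~1]{HMPSS18}.

\section{Query Complexity Bounds}

\subsection{Connective Selectors}
\label{sec:upper}

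The intuition is that $2^c$ measures the work that remains when $(V,Q_y)$ has $c$ components. It starts at $2^n$, each \Yes halves it, and it never falls below $1$.

\begin{theorem}
\label{thm:upper}
Let $p,\delta\in(0,1)$, let $G$ be a graph with $n$ vertices and $p_e\ge p$ for every edge $e$, and let $f$ be a connective edge selector. With probability at least $1-\delta$,
\[
\cost(\Lazy_f)\le \frac{2}{p}\left(n\ln 2+\ln\frac1\delta\right).
\]
\end{theorem}

\begin{proof}
We prove the following by induction on $m\ge 0$: \emph{whenever $(V,Q_y)$ has $c$ components, the probability of at least $m$ further queries, given the answers so far, is at most $2^c(1-p/2)^m$.}

For $m=0$ the bound is at least $1$. For $m\ge1$ the probability is $0$ if the algorithm stops, so suppose that it queries an edge $e$. As $e$ has not been queried before, the answer is \Yes with probability $p_e$. As $f$ is connective, a \Yes leaves $c-1$ components, while a \No leaves $c$. By the induction hypothesis, the probability in question is at most
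\begin{align*}
&\left(p_e\,2^{c-1}+(1-p_e)\,2^{c}\right)(1-p/2)^{m-1}\\
&\quad=2^c(1-p_e/2)(1-p/2)^{m-1}\le 2^c(1-p/2)^m .
\end{align*}

Initially $c=n$, so $\Pr[\cost(\Lazy_f)\ge m]\le 2^ne^{-pm/2}$. This is at most $\delta$ when $m$ is the least integer that exceeds the bound in the theorem.
\end{proof}

Setting $p_e=p$ for all $e$ gives the theorem of Haghtalab et al.\ (for $\delta\ge1$ there is nothing to prove). Their proof yields the explicit bound $\frac1p\max\{2n,8\ln(1/\delta)\}$. Ours is smaller for all values of the parameters, because $\ln2+\frac14<1$.

\subsection{Arbitrary Selectors}
\label{sec:lower}

We next show that Theorem~\ref{thm:upper} fails without connectivity, however ties are broken. The idea is to place a dense bipartite graph between $s$ and $t$, and to surround it by edges that are very likely to be absent. The selector verifies an edge in the dense part, and then discards the candidate path by querying one of the surrounding edges. Path lengths ensure that this happens for every adjacent pair of vertices in the dense part.

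\begin{theorem}
\label{thm:lower}
Let $n$ be a positive multiple of $4$, and let $0<p\le1/n^2$. There are a multigraph $G$ with $n$ vertices and an edge selector $f$ such that, if $p_e=p$ for every edge $e$, then under any tie-breaking rule,
\[
\Pr\left[\cost(\Lazy_f)>\frac{n^2}{64p}\right]\ge\frac12 .
\]
\end{theorem}

\begin{proof}
Let $k=n/4$, and choose an integer $M$ such that $k^2(1-p)^M\le1/8$. The vertices are $u_i,x_i,y_i,z_i$ for $i=1,\dots,k$, with $s=u_1$ and $t=z_1$. The edges are:
\begin{itemize}
\item two \emph{spines}, the paths $u_1\cdots u_k$ and $z_1\cdots z_k$;
\item an \emph{entry edge} $u_ix_i$ for each $i$;
\item a \emph{bundle} of $M$ parallel edges $x_iy_j$ for each $i,j$;
\item an \emph{exit edge} $y_jz_\ell$ for each $j,\ell$.
\end{itemize}
An \emph{$(i,j,\ell)$-path} is a path of the form
\[
u_1\cdots u_i\;x_i\;y_j\;z_\ell\cdots z_1 .
\]
Every $s$-$t$ path has a first entry edge $u_ix_i$ and a last exit edge $y_jz_\ell$. Its length is then at least $i+\ell+1$, with equality exactly when it is an $(i,j,\ell)$-path.

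On an $(i,j,\ell)$-path with $i<\ell$, the selector $f$ returns the entry edge. On one with $i\ge\ell$, it returns the bundle edge if that edge is unqueried, and the exit edge otherwise. Whenever these rules do not name an unqueried edge, it returns an arbitrary unqueried edge of the path.

Let $\calE$ be the event that $E'$ contains no entry or exit edge, and at least one edge of every bundle. By the union bound, $\calE$ fails with probability at most $(k+k^2)p+1/8\le1/4$.

\begin{claim}
\label{cl:yes}
If $\calE$ holds, at least $k^2$ queries are answered \Yes.
\end{claim}

\begin{proof}
Under $\calE$, no bundle is ever fully invalidated, and no $s$-$t$ path is ever fully verified. We divide the execution into $k$ phases. At the start of phase $i$, no spine edge has been queried, and the queried entry and exit edges are exactly those incident to $u_1,\dots,u_{i-1}$ and $z_1,\dots,z_{i-1}$. This holds initially with $i=1$.

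As long as some exit edge at $z_i$ is unqueried, the candidate path is an $(i,j,i)$-path for some $j$. So the algorithm keeps querying bundle edges at $x_i$ and exit edges at $z_i$ until all $k$ of these exit edges are invalidated. It queries $y_jz_i$ only after verifying an edge of the bundle $x_iy_j$. Hence all $k$ bundles at $x_i$ now contain a verified edge.

If $i<k$, the next candidate path is an $(i,j,i+1)$-path for some $j$. The algorithm therefore invalidates $u_ix_i$, and phase $i+1$ starts. After phase $k$, each of the $k^2$ bundles contains a verified edge.
\end{proof}

Let $m=\lfloor k^2/(4p)\rfloor$. Each query is answered \Yes with probability $p$, so the expected number of such answers among the first $m$ queries is at most $k^2/4$. By Markov's inequality, their number reaches $k^2$ with probability at most $1/4$. Thus, with probability at least $1/2$, their number is below $k^2$ and $\calE$ holds. In that case Claim~\ref{cl:yes} implies that there are more than $m$ queries, and hence more than $k^2/(4p)=n^2/(64p)$.
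\end{proof}

\section{Discussion}

We close with three remarks.

\medskip
\noindent\textbf{Where did the Chernoff bound go?}
For a connective selector, $2^c=2^{n-|Q_y|}$, so the induction bounds an exponential moment of the number of successes, as the usual proof of that inequality does. Here the base is simply $2$, and there is no parameter to optimize. Moreover, the induction follows the algorithm one query at a time, so the adaptive choice of edges never has to be removed by a coupling.

\medskip
\noindent\textbf{The quadratic bound is tight.}
Suppose that ties are broken toward paths with more verified edges. Then the candidate path never contains an unqueried edge parallel to a verified one, since exchanging the two would give a preferred path. Consequently, each \Yes reduces by one the number of vertex pairs that are not joined by a verified edge. Letting $c$ denote this number in the proof of Theorem~\ref{thm:upper} shows that \emph{every} selector makes $O((n^2+\ln(1/\delta))/p)$ queries with probability at least $1-\delta$. For constant $\delta<1/2$, this matches Theorem~\ref{thm:lower}.

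\medskip
\noindent\textbf{What remains of the conjecture?}
Theorem~\ref{thm:lower} relies on parallel edges, a small $p$, and a selector designed to waste queries. It does not settle the conjecture for simple graphs, for constant $p$, or for the bisection selector considered by Haghtalab et al.

\end{document}
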